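# On the Exact Error of Private Hypothesis Selection under Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best total variation error achievable when selecting one of $m$ distributions, as a function of the distance $\mathrm{OPT}$ from the data distribution to the closest candidate. The answer is strictly below the classical $3\cdot\mathrm{OPT}$, changes form at $\mathrm{OPT}=1/3$, and is nontrivial exactly when $\mathrm{OPT}<1/2$. A pure differentially private algorithm attains it without knowing $\mathrm{OPT}$, with the same sample complexity as the private minimum distance estimate. In the worst case, no selection rule that succeeds with high probability does better at any sample size. Using locally small covers, we extend the upper bound to unbounded Gaussians. We also find the optimal expected error of non-private selection when a bound on $\mathrm{OPT}$ is known.

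## 1 Introduction

How wrong can a model be before it becomes impossible to choose a useful member of it? In hypothesis selection, we receive samples from a distribution $P$ and must return an element of a known class $\mathcal H$ that is close to $P$ in total variation distance. The benchmark is $\mathrm{OPT}=\inf_{H\in\mathcal H}\mathrm{TV}(P,H)$.

Aden-Ali, Ashtiani, and Kamath [AAK21] gave a differentially private minimum distance estimate with error $3\cdot\mathrm{OPT}+\alpha$. They also privately learned unbounded Gaussians with error $198\cdot\mathrm{OPT}+\alpha$, provided that $\mathrm{OPT}$ is below a small constant. Along the way, they observed that an estimate at distance $1-\zeta$ from the truth can be valuable even for tiny $\zeta$ [AAK21, Remark 4.1].

That observation exposes a gap. The factor 3 is known to be optimal, yet the guarantee is empty once $\mathrm{OPT}\ge1/3$. It promises no overlap at all between the output and $P$, even when some hypothesis shares two thirds of its mass with $P$. We ask for the optimal error at each value of $\mathrm{OPT}$, and whether privacy changes it.

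### 1.1 Results and Techniques

Define
$$
F(\eta)=\begin{cases}3\eta-\dfrac{2\eta^2}{1+\eta},&0\le\eta\le1/3,\\[2mm] 3\eta-\dfrac{\eta^2}{1-\eta},&1/3\le\eta\le1/2,\\[2mm] 1,&\eta\ge1/2.\end{cases}
$$

**Theorem 1.1** (Informal version of Theorems 3.5 and 4.2). *There is an $\varepsilon$-differentially private algorithm that selects, from any $m$ hypotheses, one with error at most $F(\mathrm{OPT})+\alpha$, using*
$$O\left(\frac{\log m}{\alpha^2}+\frac{\log m}{\alpha\varepsilon}\right)$$
*samples. Conversely, at every value of $\mathrm{OPT}$ there is a class of at most six hypotheses on which no selection rule guarantees error below $F(\mathrm{OPT})$ with probability greater than $5/6$.*

For example, the optimal error at $\mathrm{OPT}=1/3$ is $5/6$. The algorithm is not given $\mathrm{OPT}$, while the lower bound applies even to non-private rules that are.

**Theorem 1.2** (Informal version of Corollary 5.3). *Under $(\varepsilon,\delta)$-differential privacy, one can output a $d$-dimensional Gaussian with error $F(\mathrm{OPT})+\alpha$ from*
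$$\tilde O\left(\frac{d^2}{\alpha^2}+\frac{d^2}{\alpha\varepsilon}+\frac{\log(1/\delta)}{\varepsilon}\right)$$
*samples, with no bound on the parameters or on $\mathrm{OPT}$.*

To see where the gain comes from, let $H_i$ be the best hypothesis and $H_j$ the output. The error $3\cdot\mathrm{OPT}$ has three sources: data that $H_i$ misses, data that $H_j$ misses, and the surplus mass of $H_i$. The last costs a full $\mathrm{OPT}$ only if it is spread very thinly over a region where $H_j$ has no surplus. There is too little room for this to happen at every step of a cycle of hypotheses.

We exploit this with a score that reflects both the mass a hypothesis misses and the placement of its surplus. Evidence against $H_i$ can be converted into evidence against $H_j$, and each piece of evidence involves only three hypotheses. This locality gives the sample bound and allows us to apply the exponential mechanism.

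Finally, we show that the barrier at $1/2$ disappears if error is measured in expectation.

**Theorem 1.3** (Informal version of Theorem 6.1). *Suppose some hypothesis is known to have overlap at least $(1+L)e^{-L}$ with $P$, where overlap means $1-\mathrm{TV}$. Over all finite classes, the optimal expected overlap of a non-private selection rule is $(1+2L+L^2/2)e^{-2L}$.*

#### 1.1.1 Comparison with Lower Bounds

The optimality of the factor 3 is due to Bousquet, Kane, and Moran [BKM19], with a corrected proof by Aamand, Aliakbarpour, Chen, and Silwal [AACS25]. It corresponds to $F'(0)=3$. Our lower bounds use the same device as these works and [CDSS14]: random structure at a scale too fine for the sample to see. The configurations of hypotheses are new.

#### 1.1.2 Additional Related Work

The factor 3 goes back to Yatracos [Yat85]; see also [DL01, MS08]. The optimal factor in expectation is $3-2/m$ [AACS25]. Improper learners, which may output distributions outside $\mathcal H$, achieve factor 2 [BKM19, BBE+21], now with optimal sample complexity [KST26, AAC+26]. We consider only proper learners. To our knowledge, their earlier guarantees for general classes are all linear in $\mathrm{OPT}$.

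Private hypothesis selection was introduced in [BKSW19], and [ASSW25] obtains factor 3 in nearly linear time. Private learners for unbounded classes under contamination appear in [HKMN23, AAL25, AAB+26]. These works do not aim for the exact error.

## 2 Preliminaries

### 2.1 Notation

The domain $\mathcal X$ is standard Borel. We write $P[f]=\int f\,dP$, $x_+=\max\{x,0\}$, and $\mathrm{ov}(P,Q)=1-\mathrm{TV}(P,Q)=\int\min\{p,q\}$. The empirical distribution of the dataset is $\widehat P$.

Let
$$F_1(\eta)=\eta+\frac{2\eta}{1+\eta},\qquad F_2(\eta)=1-\frac{(1-2\eta)^2}{1-\eta}\ \text{ for }\eta\le \tfrac12,$$
and $F_2(\eta)=1$ for $\eta>1/2$. Then $F=F_1$ on $[0,1/3]$ and $F=F_2$ afterwards. All three functions are nondecreasing and 3-Lipschitz.

For $\mathcal H=\{H_1,\dots,H_m\}$ with $m\ge2$, fix densities $h_i:\mathcal X\to[0,1]$ with respect to $\mu=\sum_iH_i$. All tests are defined from these versions. When a pointwise inequality also involves $P$, we use densities with respect to $\mu+P$. This multiplies the $h_i$ by a common factor. Our inequalities are homogeneous, so they remain valid, by continuity also where that factor is zero.

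For $r\in(0,1]$ let $A_{ij}(r)=\{h_j<rh_i\}$. Thus $A_{ij}=A_{ij}(1)$ is the usual Scheffé set. Let $\mathcal A$ consist of all sets
$$A_{ij}(r)\cap A_{li}\qquad\text{and}\qquad A_{ij}(r)\setminus A_{li}.$$
Taking $l=i$ shows that $A_{ij}(r)\in\mathcal A$. Put $\|P-R\|_{\mathcal A}=\sup_{A\in\mathcal A}|P(A)-R(A)|$.

### 2.2 Uniform Convergence

For a family of sets of VC dimension $V$, a sample of size $O((V+\log(1/\beta))/\gamma^2)$ estimates all probabilities within $\gamma$, with probability $1-\beta$ [Tal94]. The family $\mathcal A$ is a union of $2m^3$ chains, each of VC dimension at most one. Hence $O(\log(m/\beta)/\gamma^2)$ samples give $\|\widehat P-P\|_{\mathcal A}\le\gamma$ with probability $1-\beta$.

### 2.3 Differential Privacy

An algorithm $M$ is $(\varepsilon,\delta)$-DP if $\Pr[M(D)\in E]\le e^\varepsilon\Pr[M(D')\in E]+\delta$ for all events $E$ and all datasets $D,D'$ differing in one entry. It is $\varepsilon$-DP if $\delta=0$. Privacy parameters add under adaptive composition.

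Given $m$ scores, each changing by at most $1/n$ between such datasets, the exponential mechanism [MT07] is $\varepsilon$-DP. With probability $1-\beta$, it selects a score within $2\log(m/\beta)/(\varepsilon n)$ of the maximum. Throughout, $\alpha,\varepsilon\in(0,1)$ and $\beta,\delta\in(0,1/2)$.

## 3 Beyond Minimum Distance

We first show how to select a hypothesis from any distribution $R$ that approximates $P$ on $\mathcal A$. Privacy is added at the end.

### 3.1 Warmup: Large Misspecification

**Lemma 3.1.** *If $\mathrm{TV}(P,H_i)\le\eta$ and $(P-H_j)(A_{ij}(r))\le\eta$ for all $r$, then $\mathrm{TV}(P,H_j)\le F_2(\eta)$.*

*Proof.* Assume $\eta<1/2$. Write $h=h_i$, $g=h_j$, $\nu=(1-2\eta)/(1-\eta)$, and $K=2\nu-\nu^2\le1$. Let $\sigma=\min\{K,\nu^2h/g\}$ on $A_{ij}$, with $h/0=\infty$, and let $\sigma=0$ elsewhere. We claim that for all $p\ge0$,
$$\min\{p,g\}+\sigma(p-g)+\nu^2h-2\nu\min\{p,h\}\ge0.\tag{1}$$
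The left side is concave in $p$ on $[0,h]$ and nondecreasing on $[h,\infty)$. At $p=0$ it is $\nu^2h-\sigma g\ge0$. At $p=h$ it equals $(1-K)h$ if $g\ge h$, equals $(1-K)g$ if $\sigma=K$, and equals $(g-\nu h)^2/g$ otherwise. This proves (1).

For $0\le u<K$, the set $\{\sigma>u\}$ has the form $A_{ij}(r)$. Thus $P[\sigma]-H_j[\sigma]\le K\eta$. Integrating (1) gives
$$\mathrm{ov}(P,H_j)\ge2\nu(1-\eta)-\nu^2-K\eta=\frac{(1-2\eta)^2}{1-\eta}.\qquad\square$$

### 3.2 Small Misspecification

Fix a nonempty $I\subseteq[m]$. For $\theta\in[0,1/3]$ and $t\in[-1/10,\,1/3-\theta]$, put
$$y=\frac{2\theta}{1+\theta},\quad c=\frac{y^2}2,\quad b=1-\frac{21y}{20},\quad z=y\Big(1-\frac t2\Big),\quad\kappa=2\Big(1-\frac t2\Big)^2-1.$$
Then $c\le1/8$, $0\le\kappa\le3/2$, $z^2=(1+\kappa)c$, and $0<b\le\min\{1-z,1-\sqrt c\}$. We also have
$$(1-\sqrt c)^2\le(1+\kappa)b^2\le(1-z)^2+\kappa b^2.\tag{2}$$
The first inequality is equivalent to $(2-t)b+y\ge\sqrt2$. Since $2-t\ge5/3+\theta$, it follows from
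$$(5/3+\theta)(1-11\theta/10)+2\theta-\sqrt2(1+\theta)\ge0.$$
This expression is concave in $\theta$ and positive at $0$ and $1/3$.

For $l,i,j\in I$, the *$\theta$-witness against $j$* with parameters $(l,i,t)$ is the following pair of functions $(\sigma,\tau)$. Both vanish off $A_{ij}$. On $A_{ij}$,
$$\sigma=\min\Big\{1,\frac{s\,h_i}{h_j}\Big\},\qquad\tau=\min\{1,\sigma+c\},\qquad s=\begin{cases}(1-z)^2&\text{off }A_{li},\\(1-\sqrt c)^2&\text{on }A_{li}.\end{cases}$$
Note that $\sigma\ge b^2$ on $A_{ij}$. Each set $\{\tau>u\}$ with $0\le u<1$ is a disjoint union of two members of $\mathcal A$, so
$$|P[\tau]-R[\tau]|\le2\|P-R\|_{\mathcal A}.\tag{3}$$

The next lemma passes evidence from one hypothesis to another.

**Lemma 3.2.** *Let $(\sigma,\tau)$ be any $\theta$-witness against $i$, let $j\in I$, and let $t\in[-1/10,1/3-\theta]$. There is a $\theta$-witness $(\sigma',\tau')$ against $j$ such that every $P$, with $\eta=\mathrm{TV}(P,H_i)$, satisfies*
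$$\mathrm{TV}(P,H_j)\le\big(1+(1-z)^2\big)\eta+\kappa\big(c+(1-c)\eta-P[\tau]+H_i[\sigma]\big)+P[\tau']-H_j[\sigma'].$$

*Proof.* The given witness vanishes off some set $A_{li}$ and has $\sigma\ge b^2$ on it. Let $(\sigma',\tau')$ have parameters $(l,i,t)$, and let $s$ be its associated function. Write $h=h_i$ and $g=h_j$. It suffices to integrate the pointwise inequality
$$
\begin{aligned}(p-g)_+\le{}&\big(1+(1-z)^2+\kappa(1-c)\big)(p-h)_++(1-z)^2(h-p)\\&+\kappa(cp-\tau p+\sigma h)+\tau'p-\sigma'g.\end{aligned}
$$
The right side minus the left is concave in $p$ on $[0,h]$. On $[h,\infty)$ its slope is at least $\kappa(1-\tau)+\tau'\ge0$. So we need only check $p=0$ and $p=h$.

At $p=0$ we need $\sigma'g\le((1-z)^2+\kappa\sigma)h$. This follows from $\sigma'g\le sh$, using (2) on $A_{li}$.

At $p=h$ we need
$$(h-g)_+\le\kappa(c-\tau+\sigma)h+\tau'h-\sigma'g.$$
Since $\tau-\sigma\le c$, this is immediate if $g\ge h$ or $\tau'=1$. Otherwise $r=g/h\in(0,1)$, $\sigma'=s/r$, and $\tau'=\sigma'+c$. The requirement becomes
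$$(1-s/r)(1-r)\le c+\kappa(c-\tau+\sigma).$$
The left side is at most $(1-\sqrt s)^2$. On $A_{li}$ this equals $c$. Off $A_{li}$ it equals $z^2=(1+\kappa)c$, and there $\tau=\sigma=0$. $\square$

If $\mathrm{OPT}$ were known, we would take $\theta=\mathrm{OPT}$ and $t=0$. Instead we choose $\theta$ from $R$ and use $t$ to absorb the mismatch.

**Lemma 3.3.** *For every distribution $R$ there is $j\in I$ with the following property. If $\|P-R\|_{\mathcal A}\le\gamma\le1/80$, $i\in I$, and $\eta=\mathrm{TV}(P,H_i)\le1/3$, then $\mathrm{TV}(P,H_j)\le F_1(\eta)+5\gamma$.*

*Proof.* Let $\Phi_j(\theta)$ be the maximum of $R[\tau]-H_j[\sigma]$ over all $\theta$-witnesses against $j$. By bounded convergence and compactness of the range of $t$, the maximum exists and is continuous in $\theta$. It is nonnegative, because $i=j$ gives the zero witness. Set
$$v=\theta+\frac{c(1-\theta)}2,\qquad e=\min_{j\in I}\Phi_j(\theta)-v.$$
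At $\theta=0$ we have $e\ge0$. We may therefore choose $\theta$ such that either $e=0$, or $\theta=1/3$ and $e\ge0$. Let $j$ attain the minimum at this $\theta$.

Given $P$ and $i$, put $t=\eta-\theta$ and
$$u=c+(1-c)\eta-v=\frac{c(1-\theta)}2+(1-c)t.$$
Let $(\sigma,\tau)$ attain $\Phi_i(\theta)$. Since $0\le\sigma\le\tau\le\min\{1,\sigma+c\}$, we have $\tau p-\sigma h_i\le cp+(1-c)(p-h_i)_+$. Together with (3), this gives
$$v+e-2\gamma\le P[\tau]-H_i[\sigma]\le c+(1-c)\eta.$$
Thus $u\ge-2\gamma$, so $t\ge-\frac87(\frac1{16}+2\gamma)\ge-\frac1{10}$. Also $t\le1/3-\theta$, so Lemma 3.2 applies. Its witness satisfies $P[\tau']-H_j[\sigma']\le v+e+2\gamma$, and hence
$$\mathrm{TV}(P,H_j)\le B+(1-\kappa)e+5\gamma,\qquad B=\big(1+(1-z)^2\big)\eta+\kappa u+v.$$
If $t\le0$ then $\kappa\ge1$. If $t>0$ then $\theta<1/3$, so $e=0$. In both cases $(1-\kappa)e\le0$.

It remains to show $B\le F_1(\eta)$. The tangent to $F_1$ at $\theta$, evaluated at $\eta$, is
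$$\Lambda=c+\big(2-c+(1-y)^2\big)\eta=F_1(\eta)+\frac{2t^2}{(1+\eta)(1+\theta)^2}.$$
Using $\kappa=1-2t+t^2/2$ and $(1-z)^2=(1-y)^2+y(1-y)t+ct^2/2$, we get
$$B=\Lambda-t\big(2u-y(1-y)\eta\big)+\frac{t^2}2(c\eta+u).$$
Substitution gives $2u-y(1-y)\eta=2t/(1+\theta)$ and $c\eta+u=\theta^2/(1+\theta)+t\le\eta$. Therefore
$$B-F_1(\eta)\le t^2\left(\frac\eta2-\frac{2\eta}{(1+\eta)(1+\theta)}\right)\le0.\qquad\square$$

### 3.3 Private Selection

**Proposition 3.4.** *For every distribution $R$ and $\gamma\in(0,1/80]$, there is $j\in[m]$ such that every $P$ with $\|P-R\|_{\mathcal A}\le\gamma$ satisfies $\mathrm{TV}(P,H_j)\le F(\mathrm{TV}(P,\mathcal H))+6\gamma$.*

*Proof.* Let $W_j=\sup_{i,r}(R-H_j)(A_{ij}(r))$ and $I=\{j:W_j\le1/3+\gamma\}$. If $I$ is empty, choose $j$ minimizing $W_j$. Otherwise choose $j$ by Lemma 3.3.

Let $H_i$ be closest to $P$, at distance $\eta$, so that $W_i\le\eta+\gamma$. If $\eta\le1/3$, then $i\in I$ and Lemma 3.3 gives the claim. If $\eta>1/3$, then $W_j\le\eta+\gamma$ under either choice of $j$. Lemma 3.1 bounds the error by $F_2(\eta+2\gamma)\le F(\eta)+6\gamma$. $\square$

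To privatize this, we score a hypothesis by the distance from the data to any distribution for which it would be a wrong answer. Scores of this kind are familiar from inverse sensitivity mechanisms [AD20] and reductions from privacy to robustness [HKMN23].

**Theorem 3.5.** *There is an $\varepsilon$-DP algorithm that, given*
$$n=O\left(\frac{\log(m/\beta)}{\alpha^2}+\frac{\log(m/\beta)}{\alpha\varepsilon}\right)$$
*samples from any $P$, outputs $\widehat H\in\mathcal H$ with $\mathrm{TV}(P,\widehat H)\le F(\mathrm{OPT})+\alpha$ with probability at least $1-\beta$.*

*Proof.* Call a distribution $P'$ *bad for $j$* if $\mathrm{TV}(P',H_j)>F(\mathrm{TV}(P',\mathcal H))+\alpha$. Run the exponential mechanism with scores
$$S_j=\inf\{\|\widehat P-P'\|_{\mathcal A}:P'\text{ is bad for }j\},$$
where $\inf\emptyset=1$. Each score has sensitivity $1/n$, so the algorithm is $\varepsilon$-DP.

Let $\gamma=\alpha/80$. Proposition 3.4 with $R=\widehat P$ gives $\max_jS_j\ge\gamma$. With probability $1-\beta$, the selected index has $S_j>\gamma/2$ and also $\|\widehat P-P\|_{\mathcal A}\le\gamma/2$. Then $P$ is not bad for $j$. $\square$

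## 4 A Matching Lower Bound

Let $(\Omega,Q)$ be a probability space. Let $a_1,\dots,a_m:\Omega\to\{0\}\cup[1,\infty)$ each have mean one and vanish with probability $\eta$. On $\Omega\times[0,1)$, let $\bar Q=Q\times\mathrm{Leb}$, and let $H_i$ have density $a_i$ with respect to $\bar Q$.

**Lemma 4.1.** *For every $i$ and $N$ there is a random distribution $P_i$ such that:*

1. *Every realization has $\mathrm{ov}(P_i,H_j)=Q[\mathbf 1_{a_i>0}\min\{1,a_j/a_i\}]$ for all $j$. In particular, $\mathrm{TV}(P_i,\mathcal H)=\eta$.*
2. *Averaged over $P_i$, the law of $n$ samples is within total variation distance $n^2/N$ of $\bar Q^n$.*

*Proof.* Divide $[0,1)$ into $N$ equal intervals. View each as a circle and mark an independent uniform point on it. Given the marks, a sample from $P_i$ is generated by drawing $\omega\sim Q$ and a uniform circle. If $a_i(\omega)=0$, the second coordinate is the mark. Otherwise it is uniform on the arc of relative length $1/a_i(\omega)$ starting at the mark.

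The part with $a_i=0$ is singular to every $H_j$. Elsewhere $P_i$ has density $a_i$ on a $1/a_i$ fraction of each fibre. This gives the overlap formula, whose value is at most $1-\eta$, with equality for $j=i$.

Conditioned on lying in distinct circles, the samples have the same law as under $\bar Q^n$. Under both laws, two samples share a circle with the same probability, which is at most $n^2/N$. $\square$

**Theorem 4.2.** *For every $\eta\in[0,1]$ there is a class of at most six hypotheses with the following property. For every $n$, every $\beta<1/6$, and every selection rule using $n$ samples, some $P$ with $\mathrm{OPT}=\eta$ makes the error at least $F(\eta)$ with probability greater than $\beta$.*

*Proof.* The case $\eta=1$ is trivial. Otherwise let $\Omega=\mathbb Z_3\sqcup\mathbb Z_2$, and index the hypotheses by $i\in\mathbb Z_6$. Each component of $\Omega$ carries a cyclic pattern, and $a_i(\omega)$ is its entry at position $\omega+i$.

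| Range of $\eta$ | $r$ | Pattern on $\mathbb Z_3$ | Mass per point | Pattern on $\mathbb Z_2$ | Mass per point |
|---|---|---|---|---|---|
| $[0,\frac13]$ | $\frac{1+\eta}{1-\eta}$ | $(r,1,0)$ | $\eta$ | $(r,1)$ | $\frac{1-3\eta}2$ |
| $[\frac13,\frac12)$ | $\frac{1-\eta}{1-2\eta}$ | $(r,1,0)$ | $1-2\eta$ | $(1,0)$ | $3\eta-1$ |
| $[\frac12,1)$ | $\frac1{1-\eta}$ | $(0,0,0)$ | $\frac{2\eta-1}3$ | $(r,0)$ | $1-\eta$ |

In each row, $a_i$ has mean one and vanishes with probability $\eta$. By Lemma 4.1, the values of $\mathrm{ov}(P_i,H_{i+1})$ in the three rows are
$$\frac\eta r+\frac{1-3\eta}2\Big(1+\frac1r\Big)=\frac{1-2\eta-\eta^2}{1+\eta},\qquad\frac{1-2\eta}r=\frac{(1-2\eta)^2}{1-\eta},\qquad0.$$
Each equals $1-F(\eta)$.

On input from $\bar Q^n$, the rule returns some $H_{i+1}$ with probability at least $1/6$. For some realization of $P_i$, it therefore returns $H_{i+1}$ with probability at least $1/6-n^2/N$. Take $N$ large. $\square$

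## 5 Learning Unbounded Classes

We follow the coarse-then-fine strategy of [AAK21]. When $\mathrm{OPT}$ is near $1/2$, the data may support two distant hypotheses, so the coarse step must locate two balls.

Let $\mathcal H$ be a class of densities with respect to a $\sigma$-finite measure, whose Scheffé sets have VC dimension $V\ge1$. Put $\gamma=\alpha/100$. Assume that every TV ball of radius $14/15$ in $\mathcal H$ has a $\gamma$-cover of size at most $k$.

As in [AAK21, Lemma 3.1], take a maximal $\mathcal C\subseteq\mathcal H$ with pairwise distances greater than $2\gamma$. It is a $2\gamma$-cover of $\mathcal H$, it is countable by separability of $L^1$, and it has at most $k$ elements in each such ball.

Let $\mathcal B$ consist of the intersections of two sets, each a Scheffé set of $\mathcal C$ or the complement of one. Its VC dimension is $O(V)$. For $H\in\mathcal C$, define
$$S(H)=\inf_{A\in\mathcal B}\big(\widehat P(A)+H(A^c)\big),$$
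which has sensitivity $1/n$. Call $H$ *plausible* if $S(H)\ge2/5$.

**Lemma 5.1.** *On every dataset, among any three plausible hypotheses, two are within distance $14/15$. Consequently, at most $2k$ hypotheses are plausible.*

*Proof.* Partition $\mathcal X$ into $A_1,A_2,A_3\in\mathcal B$ according to which density is largest, breaking ties by index. Then
$$\frac65\le\sum_i\big(\widehat P(A_i)+H_i(A_i^c)\big)=1+\int\Big(\sum_ih_i-\max_ih_i\Big)\le1+\sum_{i<j}\mathrm{ov}(H_i,H_j).$$
So some overlap is at least $1/15$. It follows that two balls contain all plausible hypotheses. $\square$

**Theorem 5.2.** *There is an $(\varepsilon,\delta)$-DP algorithm that outputs $\widehat H\in\mathcal H$ with error at most $F(\mathrm{OPT})+\alpha$, with probability $1-\beta$, from*
$$O\left(V+\frac{\log(k/\beta)}{\alpha^2}+\frac{\log(k/\beta)}{\alpha\varepsilon}+\frac{\log(1/\delta)}\varepsilon\right)$$
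*samples.*

*Proof.* We use a variant of the choosing mechanism [BNS13]. For $\mathcal C'\subseteq\mathcal C$, the procedure $\mathrm{CHOOSE}(\mathcal C')$ gives weight $e^{\varepsilon nS(H)/8}$ to each plausible $H\in\mathcal C'$ and weight $e^{0.44\varepsilon n/8}$ to a symbol $\bot$. It then samples in proportion to weight. The algorithm is:

1. Let $G_1=\mathrm{CHOOSE}(\mathcal C)$. If $G_1=\bot$, return a fixed hypothesis.
2. Let $G_2=\mathrm{CHOOSE}(\{H\in\mathcal C:\mathrm{TV}(H,G_1)>14/15\})$.
3. Collect the at most $2k$ elements of $\mathcal C$ within $14/15$ of $G_1$ or of $G_2$, ignoring $G_2$ if it is $\bot$. Select among them by Theorem 3.5, using fresh samples and parameters $\alpha/2,\beta/4,\varepsilon/2$.

*Privacy.* Compare CHOOSE on neighbouring datasets, with total weights $Z$ and $Z'$. The weight of a hypothesis plausible on both changes by a factor of at most $e^{\varepsilon/8}$. A hypothesis plausible on just one has score below $2/5+1/n$. By Lemma 5.1, on either dataset such hypotheses weigh at most $\delta'=2ke^{\varepsilon/8-\varepsilon n/200}$ times the weight of $\bot$.

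Thus $Z'\le(e^{\varepsilon/8}+\delta')Z$, and every event $E$ satisfies
$$\Pr\nolimits_D[E]\le e^{\varepsilon/8}(e^{\varepsilon/8}+\delta')\Pr\nolimits_{D'}[E]+\delta'\le e^{\varepsilon/4}\Pr\nolimits_{D'}[E]+3\delta'.$$
Our sample size makes $3\delta'\le\delta/2$. Composition gives $(\varepsilon,\delta)$-DP.

*Accuracy.* We may assume $\mathrm{OPT}<1/2$. Some $H^*\in\mathcal C$ has $\mathrm{TV}(P,H^*)\le\mathrm{OPT}+3\gamma\le0.53$. Uniform convergence on $\mathcal B$ gives $S(H^*)\ge0.46$ with probability $1-\beta/4$. A call to CHOOSE that includes $H^*$ then returns $\bot$ with probability at most $e^{-\varepsilon n/400}\le\beta/4$.

Outside these failure events, either $H^*$ is within $14/15$ of $G_1$, or $G_2\ne\bot$ and Lemma 5.1 places $H^*$ within $14/15$ of $G_2$. Step 3 therefore has error at most $F(\mathrm{OPT}+3\gamma)+\alpha/2\le F(\mathrm{OPT})+\alpha$. $\square$

**Corollary 5.3.** *For the class of all nondegenerate Gaussians on $\mathbb R^d$, Theorem 5.2 holds with $V=O(d^2)$ and $\log k=O(d^2\log(2d/\alpha))$.*

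*Proof.* The Scheffé sets are quadratic threshold sets, which gives the bound on $V$. By affine invariance, it suffices to cover the ball around $\mathcal N(0,I)$.

The overlap of $\mathcal N(a,s^2)$ with $\mathcal N(0,1)$ tends to zero as $(a,s)$ leaves compact subsets of $\mathbb R\times(0,\infty)$. Projecting onto unit vectors shows that every $\mathcal N(w,\Sigma)$ in the ball has $\|w\|_2\le C$ and $C^{-1}I\preceq\Sigma\preceq CI$, for a universal $C$.

On this set, Pinsker's inequality and the Gaussian KL formula bound total variation distance by $O(\|w-w'\|_2+\|\Sigma-\Sigma'\|_F)$. A Euclidean net gives a $\gamma$-cover of size $(2d/\gamma)^{O(d^2)}$. $\square$

## 6 Selection in Expectation

For $L>0$, put
$$\zeta=(1+L)e^{-L},\qquad g=(1+2L+L^2/2)e^{-2L},\qquad\lambda=(3+L)e^{-L}\le3.$$
As $L$ varies, $\zeta$ ranges over $(0,1)$, and $\zeta^2/2<g<\zeta^2$.

**Theorem 6.1.** *There is a non-private selection rule that, given $L$ and $O(\log m/\alpha^2)$ samples from any $P$ with $\mathrm{OPT}\le1-\zeta$, has expected error at most $1-g+\alpha$. Conversely, there is a class of $m$ hypotheses on which every rule, at any sample size, has expected error at least $1-g-2/m$ for some $P$ with $\mathrm{OPT}=1-\zeta$.*

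Both directions come from the measure $\nu^*=e^{-L}(\delta_0+\mathrm{Leb}|_{[0,L]})$. It has mass $\zeta$ and satisfies $\int e^s\,d\nu^*=1$. Define
$$\langle\nu,\nu'\rangle=\iint\frac{1+e^{-|s-s'|}}2\,d\nu(s)\,d\nu'(s').$$
This form is positive semidefinite, since $e^{-|s|}$ is a characteristic function. By symmetrization, $\langle\nu,\nu\rangle=\iint\min\{1,e^{s'-s}\}\,d\nu\,d\nu$. Direct integration gives
$$2\langle\delta_s,\nu^*\rangle=\begin{cases}e^{-L}(3+L-e^{s-L}),&0\le s\le L,\\e^{-L}(1+L+e^{L-s}),&s\ge L.\end{cases}$$
Hence $2\langle\delta_s,\nu^*\rangle\ge\lambda-e^{s-2L}$, with equality on $[0,L]$. In particular, $2\langle\nu^*,\nu^*\rangle=\lambda\zeta-e^{-2L}=2g$.

**Lemma 6.2.** *If $(a,\rho)$ and $(a',\rho')$ are i.i.d. with $0\le\rho\le\min\{1,a\}$, then*
$$\mathbb E\big[\rho\,(\lambda-\min\{1,a'/a\})\big]\le e^{-2L}\,\mathbb E a+g,$$
*where the integrand is zero when $\rho=0$.*

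*Proof.* When $\rho>0$, set $s=\log(a/\rho)\ge0$. Let $\nu(B)=\mathbb E[\rho\mathbf 1_{s\in B}]$. For $\rho,\rho'>0$,
$$\rho\min\{1,a'/a\}=\min\{\rho,\rho'e^{s'-s}\}\ge\rho\rho'\min\{1,e^{s'-s}\}.$$
So the expectation of the left side is at least
$$\langle\nu,\nu\rangle\ge2\langle\nu,\nu^*\rangle-g\ge\lambda\,\mathbb E\rho-e^{-2L}\,\mathbb Ea-g.\qquad\square$$

*Proof of Theorem 6.1.* For the lower bound, apply Lemma 4.1 with independent $a_i$. Let each equal $0$ with probability $1-\zeta$, and let $\nu^*$ give the law of $\log a_i$ on the remaining event. Then $\mathrm{ov}(P_i,H_j)=g$ for $j\ne i$. Under $\bar Q^n$, some index $i$ is returned with probability at most $1/m$. Taking $N\ge mn^2$, some realization of $P_i$ has expected overlap at most $g+2/m$.

For the upper bound, we combine defensive forecasting [VTS05] with Hedge, which has regret $O(\sqrt{n\log m})$ for $m$ experts with bounded gains over $n$ rounds [FS97]. Let $\gamma=\alpha/6$ and $\varphi(r)=\min\{1,(1-r)_+/\gamma\}$. Let $u_{ij}=\min\{1,h_j/h_i\}$. Ratios with denominator zero are read as $\infty$.

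Each round uses one fresh sample $X$. Given the current Hedge weights $w$, set $U_i=(\lambda-\sum_jw_ju_{ij})_+$. Apply Lemma A.1 to
$$T(x,r)=\sum_iw_iU_i(x)\,\varphi(r/h_i(x))$$
to obtain a distribution $Q$ with density $q$. With $\varphi_i=\varphi(q/h_i)$, give expert $i$ the bounded gain
$$Y_i=\int U_i\min\{q,h_i\}\,d\mu+(U_i\varphi_i)(X)-Q[U_i\varphi_i].$$
At the end, choose a uniform round and draw the output index from its weights.

We first bound $\sum_iw_iY_i$. The last two terms contribute at most zero, by Lemma A.1. For the first term, apply Lemma 6.2 at each point where $q>0$, with $i\sim w$, $a=h_i/q$, and $\rho=\min\{1,a\}\mathbf 1_{U_i>0}$. Multiplying by $q$ and integrating gives
$$\sum_iw_iY_i\le e^{-2L}+g.\tag{4}$$

Now let $H_i$ be closest to $P$, and let $M=P\wedge H_i$ be their common part, which has mass at least $\zeta$. The measure $u_{ij}M$ lies below both $P$ and $H_j$. Also $M\le\varphi_iP+(1-\varphi_i)H_i$, and $\varphi_iq+(1-\varphi_i)h_i\le\min\{q,h_i\}+\gamma h_i$. Consequently,
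$$\lambda\zeta-\sum_jw_j\,\mathrm{ov}(P,H_j)\le M[U_i]\le\mathbb E[Y_i\mid\text{past}]+3\gamma.$$
Average over rounds, take expectations, and use (4) with the regret bound. The expected overlap of the output is at least
$$\lambda\zeta-e^{-2L}-g-3\gamma-O\big(\sqrt{\log m/n}\big)\ge g-\alpha.\qquad\square$$

## 7 Conclusion

The optimal high-probability error of proper hypothesis selection is $F(\mathrm{OPT})$, with or without privacy and with or without knowledge of $\mathrm{OPT}$. We make no claim about running time. The lower bound concerns the worst class, and a particular class such as the Gaussians may admit a smaller error. Theorem 6.1 is non-private and requires a bound on $\mathrm{OPT}$. We leave open whether its guarantee can be attained privately with the sample size of Theorem 3.5.

## A Omitted Proof from Section 6

**Lemma A.1.** *Let $\mu$ be a finite nonzero measure. Let $T:\mathcal X\times[0,\infty)\to[0,3]$ be measurable in $x$, continuous and nonincreasing in $r$, and zero for $r\ge1$. There is a distribution $Q$, with density $q$ with respect to $\mu$, such that $T(x,q(x))\le Q[T(\cdot,q(\cdot))]$ for every $x$.*

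*Proof.* For $c\ge0$ let $q_c(x)=\min\{r\ge0:T(x,r)\le c\}\in[0,1]$. This is nonincreasing and right-continuous in $c$, and $q_3=0$. So there is a least $c$ with $\int q_c\,d\mu\le1$.

If $c=0$, add a nonnegative constant to $q_0$ to obtain a probability density $q$. Then $T(x,q(x))=0$ everywhere.

If $c>0$, the function $q^+=\lim_{c'\uparrow c}q_{c'}\ge q_c$ has integral at least one. Let $q$ be a convex combination of $q_c$ and $q^+$ with integral one. Then $T(x,q(x))\le c$ everywhere. Where $q(x)>0$, every $c'<c$ has $q_{c'}(x)\ge q(x)>0$, so $T(x,q(x))\ge T(x,q_{c'}(x))=c'$. Thus $T(x,q(x))=c$ holds $Q$-almost surely, which proves the claim. $\square$
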